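# Peak queues under the proximal saddle point dynamics: a sharp law for small bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*—The proximal saddle point dynamics offer a smooth alternative to Join-the-Shortest-Queue load balancing and MaxWeight scheduling. We ask what this smoothing costs in terms of the longest queue. We consider small bursts around a regular equilibrium of a fluid network with $N$ queues, unit service rates and piecewise linear costs. The unregularized policy never amplifies the largest queue deviation. We prove that the proximal dynamics amplify it by at most a constant times $\sqrt{N/\log N}$, and that this order is attained on trees of maximum degree three. The same worst-case lower bound holds for every smooth, finite-dimensional local rule with integral action that treats its queues symmetrically, holds its total rate fixed, and is not retuned with $N$. When all clusters are saturated and all agents share one such transfer function, the amplification is polynomial in $N$ on every bounded-degree expander.**

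***Index Terms*—Proximal method, saddle point dynamics, load balancing, fundamental limitations.**

## I. Introduction

Goldsztajn and Paganini [1] showed that a proximal minimization step makes the saddle point dynamics of a general convex program globally convergent. In their cloud computing application the multipliers are queues. The regularized law needs the same information as Join-the-Shortest-Queue with MaxWeight scheduling (JSQ/MW), and it removes the chattering of that policy.

JSQ/MW has a virtue that convergence theory does not capture. If every queue is displaced from equilibrium by at most $\varepsilon$, then no queue is ever displaced by more than $\varepsilon$, whatever the size of the network. For the proximal dynamics with $N$ queues, the Lyapunov function of [1] only guarantees $\varepsilon\sqrt N$. Is this an artifact of a Euclidean analysis, or can the regularization concentrate many small backlogs into one large queue? If it can, would another smooth rule do better?

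We answer both questions for small bursts around a regular equilibrium, with unit service rates and piecewise linear costs. The worst-case amplification has order exactly $\sqrt{N/\log N}$. No rule improves this order within a broad class of smooth local controllers with integral action, which is the feature that lets them reach exact optima. Thus the proximal rule amplifies bursts severely, and yet it is order-optimal in this class.

After reviewing prior work, we formulate the problem in Section II. Section III proves the upper bound and Section IV the lower bound. Section V treats expander architectures, and Section VI concludes. One computation is left to the Appendix.

### A. Background and prior work

For the problem of minimizing $f(x)$ subject to $g(x)\le0$, the dynamics of [1] are

$$\bar x(z,\nu)=\operatorname*{argmin}_x\Big\{f(x)+\nu^Tg(x)+\tfrac12\|x-z\|^2\Big\},\tag{1a}$$

$$\dot z=\bar x(z,\nu)-z,\qquad \dot\nu=[g(\bar x(z,\nu))]^+_\nu,\tag{1b}$$

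where the projection keeps $\nu\ge0$. The Euclidean distance to any equilibrium is non-increasing [1, Prop. 8]. The regularization has a precursor in [2], and the connection between JSQ/MW and duality is developed in [3]. Later work gives exponential rates under strong convexity [4] and incorporates setup delays [5]. These analyses of (1) are Euclidean. Queue peaks caused by random arrivals [6] have a different origin from the deterministic effect studied here.

Near equilibrium, (1) acts as a proportional-integral flow controller, as in [7], and the queues obey a second-order consensus equation. The closest limitation results for such systems are frequency-domain bounds on vehicle strings [8], [9], variance bounds on lattices [10], and loss of stability for higher-order or directed consensus [11]. Second-order consensus on undirected graphs is stable at every size. To our knowledge, its worst-case transient in the maximum norm has not been determined. Serial consensus [12] controls such transients by using two-hop information, which our agents lack. The analogous equation in $\mathbb R^n$ is studied in [13].

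Several of our tools are borrowed. The Phragmén–Lindelöf principle is used for heat kernel bounds in [14], and van der Corput's lemma for maximum-norm growth of difference schemes in [15]. The band structure of regular trees is analyzed in [16].

## II. Problem formulation

### A. The network and its dynamics

A *network* is a connected bipartite graph with edge set $E$ and $N=|E|\ge2$. Its vertices, called *agents*, are dispatchers $i$ and cluster schedulers $j$. Each edge $e$ carries a queue $\nu_e$, with arrival rate $\lambda_e$ and service rate $r_e$. Let $E_a$ be the set of edges at agent $a$, let $d_a=|E_a|$, and write $r(X)=\sum_{e\in X}r_e$ for $X\subset E$. Consider

$$\text{minimize }\sum_jc_j(r(E_j)),\quad\text{subject to }\lambda(E_i)=\ell_i,\quad0\le\lambda\le r,\tag{2}$$

with demands $\ell_i>0$ and convex, increasing, piecewise linear costs $c_j$. This is Problem 1 of [1] with unit service rates on $E$ and the remaining pairs removed.

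As in [1], we take $x=(\lambda,r)$, $z=(\alpha,\beta)$ and $g(x)=\lambda-r$. The demand constraints and $x\ge0$ are absorbed into $f$. JSQ/MW corresponds to dropping the quadratic term from (1a) and using any minimizer to drive $\nu$.

Suppose that an equilibrium has $\hat\lambda>0$ and $\hat\nu>0$, so that $\hat r=\hat\lambda$. Optimality makes $\hat\nu$ constant on each $E_a$. By connectivity, $\hat\nu=p\mathbf1$, where $p\in\partial c_j(\hat r(E_j))$ for all $j$.

*Definition 1:* Such an equilibrium is *regular* if each cluster is of one of two kinds: *saturated*, meaning that $p$ is interior to $\partial c_j(\hat r(E_j))$, or *elastic*, meaning that $c_j$ is affine near $\hat r(E_j)$.

*Example 1:* On any network take $\ell_i=d_i$ and $c_j(y)=y+\max\{y-d_j,0\}$. These costs have the shape used in the numerical example of [1]. Then $\hat\lambda=\hat r=\mathbf1$ with $p=3/2$ is a regular equilibrium, and all clusters are saturated.

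The following maximum principle is folklore, and we include its proof as a baseline.

*Proposition 1:* Let $p\mathbf1$ be the queue vector of a regular equilibrium. Along any absolutely continuous JSQ/MW trajectory, $\|\nu(t)-p\mathbf1\|_\infty$ is non-increasing.

*Proof:* Let $X$ be the set of longest queues and $H$ their length. For almost every $t$ we have $\dot\nu_e=\dot H$ for all $e\in X$. Suppose that $H>p$. Dispatcher $i$ feeds $X$ only if $E_i\subset X$, so $\lambda(X)\le\hat\lambda(X)$. A scheduler that meets $X$ serves only $X$, at a total rate of at least $\hat r(E_j)$, so $r(X)\ge\hat r(X)$. Hence $\dot H\le0$. When the shortest queues are below $p$, the same argument applies to them with the inequalities reversed. ∎

Let $P_a$ be the orthogonal projection onto the vectors supported on $E_a$ with zero sum. Put $Q_j=P_j$ if $j$ is saturated. If $j$ is elastic, let $Q_j$ be the orthogonal projection onto all vectors supported on $E_j$. Define

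$$P=\sum_iP_i,\qquad Q=\sum_jQ_j,\qquad\mathcal L=P+Q,\qquad W=I-\mathcal L/2.$$

Both $P$ and $Q$ are orthogonal projections, so $0\preceq\mathcal L\preceq2I$. The matrices $I-P$ and $I-Q$ consist of averaging blocks and zero blocks. Therefore $W$ has nonnegative entries and row sums at most one, and

$$\|e^{-t\mathcal L}\|_\infty=e^{-2t}\|e^{2tW}\|_\infty\le1,\qquad t\ge0.\tag{3}$$

Matrix norms are induced norms, and $\|\cdot\|$ is Euclidean. We write $\delta_v$ for the unit vector at queue $v$. Two queues are *adjacent* if they share an agent.

*Lemma 2:* Let $u=\nu-\hat\nu$, $\tilde\alpha=\alpha-\hat\lambda$ and $\tilde\beta=\beta-\hat r$. Trajectories of (1) that start close enough to a regular equilibrium satisfy, for all $t\ge0$,

$$\dot{\tilde\alpha}=P(\tilde\alpha-u)-\tilde\alpha,\quad\dot{\tilde\beta}=Q(\tilde\beta+u)-\tilde\beta,\quad\dot u=P\tilde\alpha-Q\tilde\beta-\mathcal Lu.\tag{4}$$

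In particular, $\ddot u+\mathcal L\dot u+\mathcal Lu=0$.

*Proof:* Near the equilibrium, the rates $\bar\lambda=\hat\lambda+P(\tilde\alpha-u)$ and $\bar r=\hat r+Q(\tilde\beta+u)$ are positive and meet the demands. The vector $\nu+\bar\lambda-\alpha$ is constant on each $E_i$. The vector $\nu+\beta-\bar r=p\mathbf1+(I-Q)(\tilde\beta+u)$ is constant on each $E_j$, and by regularity its value lies in $\partial c_j(\bar r(E_j))$. These are the optimality conditions for (1a).

The Euclidean distance to the equilibrium does not increase, so the trajectory stays in this neighborhood. Finally, differentiate $\dot u$ and use $P\dot{\tilde\alpha}=-Pu$ and $Q\dot{\tilde\beta}=Qu$. ∎

### B. Local rules and peak gain

To compare (1) with other designs we use the operating point of Example 1. Consider a smooth, finite-dimensional, time-invariant controller that observes only the queues in $E_a$, treats them symmetrically, and holds their total rate fixed. Its linearized transfer matrix commutes with permutations of $E_a$ and has zero column sums. It is therefore a scalar multiple of $P_a$.

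*Definition 2:* A *local rule* assigns to each agent a proper, real rational function $K_a(s)$, which depends only on the agent's role and degree. The linearized rates are

$$\lambda-\hat\lambda=-\sum_iK_i(s)P_iu,\qquad r-\hat r=\sum_jK_j(s)P_ju.$$

The rule is *exact* if $K_a$ has a pole at $s=0$ whenever $d_a\ge2$.

Without this pole, a lasting change in an agent's split of rates requires a lasting difference between its queues. This would violate the optimality conditions of (2). By (4), the proximal rule is exact, with $K_a(s)=1+1/s$.

A *burst* displaces the queues while the controller states remain at equilibrium. The linear response is $u(t)=\Phi(t)u(0)$, where $\Phi$ has Laplace transform

$$\Big(sI+\sum_aK_a(s)P_a\Big)^{-1}.\tag{5}$$

The *peak gain* is

$$\Gamma=\sup_{t\ge0}\|\Phi(t)\|_\infty=\sup_{t\ge0}\|\Phi(t)\|_1,$$

the two expressions being equal because $\Phi(t)$ is symmetric. For the proximal rule, $\Gamma$ is defined in the same way from (4) at any regular equilibrium, and it is precisely the worst amplification of small bursts. For other smooth rules it is a lower bound on that amplification, since the flow is differentiable on finite horizons.

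Static rules $K_a\equiv k>0$ have $\Gamma=1$ by (3), but they are not exact. JSQ/MW is exact and does not amplify, but it is discontinuous.

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section III. In Section IV and the Appendix they may depend on the rule.

## III. An upper bound for the proximal dynamics

The next result places no restriction on degrees, and it allows the memory $z$ to be perturbed as well.

*Theorem 3:* There is an absolute constant $C$ with the following property. For any instance of (2) and any regular equilibrium, there is $\varepsilon_0>0$ such that, if $\varepsilon:=\|(z(0)-\hat z,\nu(0)-\hat\nu)\|_\infty\le\varepsilon_0$, then the solution of (1) satisfies

$$\|\nu(t)-\hat\nu\|_\infty\le C\varepsilon\sqrt{N/\log N}\qquad\forall\,t\ge0.$$

We will view the response as a value of an analytic function which is a wave along the imaginary axis and a diffusion along the real axis. Two tools are needed. The first is a Nash-type inequality.

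*Lemma 4:* For $\phi\in\mathbb C^E$, $v\in E$ and any integer $1\le k\le N$,

$$|\phi_v|\le\|\phi\|/\sqrt k+\sqrt{2k\,\phi^*\mathcal L\phi}.$$

*Proof:* Among the $k$ queues closest to $v$, some $e$ has $|\phi_e|\le\|\phi\|/\sqrt k$. A shortest chain of adjacent queues from $v$ to $e$ has fewer than $k$ steps and uses each agent at most once. A step through agent $a$ changes $\phi$ by at most $\sqrt2\|P_a\phi\|$. Apply Cauchy–Schwarz and $\sum_a\|P_a\phi\|^2\le\phi^*\mathcal L\phi$. ∎

The second is the two-constants theorem [17, Sec. 4.3].

*Lemma 5:* Let $F$ be holomorphic in the upper half-plane and continuous on its closure, with $|F|\le B$. If $|F|\le B'$ on a real interval $X$, then

$$|F(\xi)|\le B^{1-\varpi}(B')^{\varpi}\quad\text{whenever}\quad0\le\varpi\le\frac1\pi\int_X\frac{\operatorname{Im}\xi}{|x-\xi|^2}\,dx.$$

*Proof of Theorem 3:* By Lemma 2 we may work with (4) and normalize $\varepsilon=1$. Since $\|P\|_\infty,\|Q\|_\infty\le2$, we have $\|u(t)\|_\infty\le e^8$ for $t\le1$. Fix $t\ge1$ and $v\in E$.

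Define $\Omega=(I-W^2)^{1/2}$. Since $\Omega^2=\mathcal L-\mathcal L^2/4$, we have $\mathcal L/2\preceq\Omega^2\preceq\mathcal L$. The binomial series writes $I-\Omega$ as a convex combination of powers of $W^2$. Hence, as in (3),

$$\|e^{-\tau\Omega}\|_\infty\le1,\qquad\tau\ge0.\tag{6}$$

Let $u_0=u(0)$ and

$$y=\dot u(0)+\mathcal Lu_0/2=P(\tilde\alpha(0)-u_0/2)-Q(\tilde\beta(0)+u_0/2).$$

Then $\|y\|_\infty\le6$. Moreover, for every real $\phi$,

$$|\phi^Ty|\le\tfrac32\sqrt{2N}\,(\phi^T\mathcal L\phi)^{1/2}\le3\sqrt N\|\Omega\phi\|.$$

Therefore $y=\Omega w$ for some real $w$ with $\|w\|\le3\sqrt N$. Solving the second-order equation in Lemma 2 gives

$$u(t)=e^{-t\mathcal L/2}\big[\cos(t\Omega)u_0+\sin(t\Omega)w\big].$$

It follows that $u_v(t)=\operatorname{Re}U(\mathrm it)$, where $U(\tau)$ is the $v$ component of the entire function

$$\phi(\tau)=e^{-t\mathcal L/2}\big[e^{-\tau\Omega}u_0-\mathrm i(I-e^{-\tau\Omega})w\big].$$

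**Claim I:** $|U(\tau)|\le7t$ for $\tau\in[0,t]$.

This follows from (3), (6) and the identity $(I-e^{-\tau\Omega})w=\int_0^\tau e^{-\tau'\Omega}y\,d\tau'$.

**Claim II:** $|U(\tau)|\le B:=C(1+\sqrt N\,t^{-1/4})$ for $\operatorname{Re}\tau\ge-\sqrt t$.

On the eigenspace of $\mathcal L$ with eigenvalue $\mu$, both $e^{-t\mathcal L/2}$ and $e^{-t\mathcal L/2}e^{-\tau\Omega}$ have modulus at most $e^{\sqrt{t\mu}-t\mu/2}$. This quantity is bounded by an absolute constant, and so is its product with $\sqrt{t\mu}$. Hence $\|\phi\|^2\le CN$ and $\phi^*\mathcal L\phi\le CN/t$. The claim follows from Lemma 4 with $k=\min\{N,\lceil\sqrt t\rceil\}$.

We now combine the claims. The map $\tau\mapsto\tau^2+2\tau\sqrt t$ sends the quadrant $\{\operatorname{Re}\tau>-\sqrt t,\ \operatorname{Im}\tau>0\}$ conformally onto the upper half-plane. It sends $\mathrm it$ to $-t^2+2\mathrm it^{3/2}$, and $[0,t]$ onto an interval containing $[0,t^2]$. Also,

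$$\frac1\pi\int_0^{t^2}\frac{2t^{3/2}\,dx}{(x+t^2)^2+4t^3}\ge\frac1{4\pi\sqrt t}=:\varpi.$$

Lemma 5 gives $|u_v(t)|\le B^{1-\varpi}(7t)^\varpi$. Since $t^\varpi$ is bounded for $t\ge1$,

$$|u_v(t)|\le C\Big(1+\sqrt N\,t^{-1/4}\exp\Big(-\frac{\log N}{8\pi\sqrt t}\Big)\Big).\tag{7}$$

With $x=\log N/\sqrt t$, the second term equals $\sqrt{N/\log N}\,\sqrt x\,e^{-x/(8\pi)}$. The function $\sqrt x\,e^{-x/(8\pi)}$ is bounded, which completes the proof. ∎

## IV. A lower bound for all exact rules

*Theorem 6:* For every exact local rule there is $c>0$ with the following property. For all sufficiently large $N$, some network with at most $N$ queues and degrees at most three, operated as in Example 1, has $\Gamma\ge c\sqrt{N/\log N}$.

The network will be a slowly branching tree that acts as a horn. Waves of period about $\log N$ cross it in time about $\log^2N$, losing only a constant fraction of their energy, and they focus at the root.

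We use the following fact repeatedly. If $\Gamma<\infty$, then analytic continuation shows that (5) exists, and equals the Laplace transform of $\Phi$, at every $s$ with $\operatorname{Re}s>0$ where the $K_a$ are finite.

### A. Reduction to simple integral action

Let $Z_D$, $Z_S$ and $Z_B$ denote $1/K_a$ for degree-two dispatchers, degree-two schedulers and degree-three schedulers, respectively. They are analytic at $0$ and vanish there. The function

$$Y=Z_D+Z_S+sZ_DZ_S=(s+K_D+K_S)/(K_DK_S)$$

is not identically zero, because $K_D$ and $K_S$ are proper. Thus $Y(s)=\kappa s^k(1+O(s))$, with $k\ge1$ and real $\kappa\ne0$.

The next lemma is a version of the scale fragility of [11].

*Lemma 7:* Unless $k=1$ and $\kappa>0$, every sufficiently long cycle has $\Gamma=\infty$.

*Proof:* Take a cycle with $2n$ queues. Consider the two-dimensional space of vectors that are multiplied by $e^{2\pi\mathrm i/n}$ under a rotation by two queues. On this space, $sI+K_DP+K_SQ$ has determinant

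$$s^2+s(K_D+K_S)+K_DK_S\sin^2(\pi/n)=K_DK_S\big(sY(s)+\sin^2(\pi/n)\big).$$

Under the hypothesis, $\kappa s^{k+1}=-1$ has a root with positive real part. Rescale $s$ by $\sin^{2/(k+1)}(\pi/n)$ and apply Rouché's theorem. For large $n$, the determinant then has a zero near the origin with positive real part. ∎

Theorem 6 holds in that case, so assume that $k=1$ and $\kappa>0$. Replacing each $K_a(s)$ by $\theta K_a(s/\theta)$, with $\theta>0$, changes $\Phi(t)$ to $\Phi(\theta t)$ and $\kappa$ to $\kappa/\theta^2$. We may therefore assume that

$$Z_D+Z_S=s+O(s^2).\tag{8}$$

### B. The tree

Fix $n$ and let $R=2n(n+1)+2n^2$. Arrange the queues in layers $0,\dots,R-1$, with a single root queue in layer $0$.

For $l\le R-2$, each queue of layer $l$ shares an agent with $b_l$ queues of layer $l+1$. This agent is a dispatcher if $l$ is even and a scheduler if $l$ is odd. Set $b_l=2$ when $l+1$ is one of the first $n$ positive multiples of $2(n+1)$, and $b_l=1$ otherwise. The root and each queue of the last layer also receive a scheduler of degree one.

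Each of the last $2n^2$ layers has $2^n$ queues, and there are at most $6n^22^n$ queues in total.

Assume that $\Gamma<\infty$, and apply a unit burst at the root. By symmetry, the response has a common value $u_l(t)$ on layer $l$. Let $\psi_l(s)$ be its Laplace transform. Write $Z_l=1/K_a$ for the agents between layers $l$ and $l+1$, and define

$$\jmath_{l+1}=\frac{\psi_l-\psi_{l+1}}{(1+b_l)Z_l}.$$

By (5), $s\psi_l=\jmath_l-b_l\jmath_{l+1}$, with $\jmath_0=1$ and $\jmath_R=0$. With the conventions $\psi_R=\psi_{R-1}$, $b_{R-1}=1$ and $Z_{R-1}=Z_S$, this becomes

$$\begin{pmatrix}\psi_l\\\jmath_l\end{pmatrix}=T_l\begin{pmatrix}\psi_{l+1}\\\jmath_{l+1}\end{pmatrix},\qquad T_l=\begin{pmatrix}1&(1+b_l)Z_l\\s&b_l+(1+b_l)sZ_l\end{pmatrix}.$$

Note that $\det T_l=b_l$. For even $l$, denote the product $T_lT_{l+1}$ by $T$ if $b_{l+1}=1$, and by $\widetilde T$ if $b_{l+1}=2$. By (8),

$$T=I+2s\Sigma+O(s^2),\qquad\widetilde T=\operatorname{diag}(1,2)+O(s),\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{9}$$

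Setting $M=T^n\widetilde T$, we obtain

$$\psi_{R-2m}=\frac{(1,0)\,T^m\,(1,0)^T}{(0,1)\,M^nT^{n^2}(1,0)^T},\qquad1\le m\le n^2.\tag{10}$$

The asymptotics of (10) are derived in the Appendix.

*Lemma 8:* Let $J=[\pi/4,\pi/3]$. There is $h>0$ such that the following holds for all large $n$ and all integers $m\in[n^2/2,n^2]$. There are smooth functions $\varphi_m:J\to\mathbb R$ and $A_m:J\to\mathbb C$, with $|\varphi_m''|\ge cn$ and $|A_m|+|A_m'|\le C$, such that

$$\Big|2^{n/2}e^{\mathrm i\varphi_m(\omega)}A_m(\omega)\,\psi_{R-2m}\Big(\frac{\mathrm i\omega}{2n}+\frac h{2n^2}\Big)-1\Big|\le\frac12\qquad\forall\,\omega\in J.$$

We also need van der Corput's lemma [18, Ch. VIII, Sec. 1.2]. If $\varphi$ is real and smooth with $|\varphi''|\ge L>0$ on $J$, and $A$ is smooth, then

$$\Big|\int_Je^{\mathrm i\varphi}A\,d\omega\Big|\le CL^{-1/2}\max_J(|A|+|A'|).\tag{11}$$

*Proof of Theorem 6:* Integrate the estimate of Lemma 8 over $J$, write $\psi_{R-2m}$ as a Laplace integral, and exchange the order of integration. This gives

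$$\frac{|J|}{2}\,2^{-n/2}\le\int_0^\infty|u_{R-2m}(t)|\,e^{-ht/(2n^2)}\Big|\int_Je^{\mathrm i(\varphi_m(\omega)-\omega t/(2n))}A_m(\omega)\,d\omega\Big|\,dt.$$

By (11), the inner integral is at most $Cn^{-1/2}$, uniformly in $t$. Hence

$$\int_0^\infty|u_{R-2m}(t)|\,e^{-ht/(2n^2)}dt\ge c\sqrt n\,2^{-n/2}.$$

This holds for at least $n^2/2$ layers, each with $2^n$ queues. Since $\|u(t)\|_1\le\Gamma$, summing over these queues yields

$$\frac{2n^2}h\,\Gamma\ge c\,n^2\sqrt n\,2^{n/2},\qquad\text{so}\qquad\Gamma\ge c\sqrt{n2^n}.$$

Given $N$, take the largest $n$ with $6n^22^n\le N$. Then $N\le48n^22^n$ and $n\le\log_2N$, which proves the bound. ∎

We can now state our main conclusion.

*Corollary 9:* Over all instances of (2) with at most $N$ queues and all regular equilibria, the worst peak gain of the proximal dynamics is $\Theta(\sqrt{N/\log N})$. This order is attained on a tree of maximum degree three, by a burst that only adds jobs.

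*Proof:* The proximal rule has $k=1$ and $\kappa=2$, so the tree construction applies. Theorem 3 gives the matching upper bound. On the tree we have $\Phi(t)\mathbf1=\mathbf1$, so the positive entries of each row of $\Phi(t)$ account for at least half of its absolute sum. Place the burst on the queues corresponding to those entries. ∎

*Remark 1:* For the proximal rule, the lower bound does not depend on total demand exactly matching saturated capacity. Give the outermost clusters a linear cost of slope $p$, so that they are elastic. The terminal vector $(1,0)^T$ in (10) is then replaced by $(0,1)^T+O(s)$. Both vectors have the same leading image under $I+\Sigma$, so the proof is unchanged.

*Remark 2:* Bursts must be small relative to the data, and $\varepsilon_0$ depends on the instance. Replacing $\ell_i$ by $\theta\ell_i$ and $c_j(y)$ by $\theta^2c_j(y/\theta)$ multiplies all trajectories of (1) by $\theta$. Thus Corollary 9 applies to bursts of any fixed size once the data are scaled up sufficiently.

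## V. Application to expander architectures

One may ask whether the effect requires a specially designed tree. It is absent under full flexibility. For a complete bipartite network in Example 1, $P$ and $Q$ commute. The proximal response $\Phi(t)$ is then a combination of $PQ$, $P(I-Q)$, $(I-P)Q$ and $(I-P)(I-Q)$, with coefficients of modulus at most one. Hence $\Gamma\le9$.

When each job type can use only a few clusters, a standard substitute for full flexibility is an expander [19]. We measure expansion by the second smallest eigenvalue of $\mathcal L=\sum_aP_a$. For a $d$-regular network, this is the usual normalized spectral gap. All expanders of bounded degree turn out to be affected.

*Theorem 10:* Suppose that all agents use the same exact transfer function $K$, as in the proximal rule. For $d\ge3$ and $\mu_*\in(0,2]$ there are $c,\gamma>0$, depending only on $K$, $d$ and $\mu_*$, with the following property. Every network with degrees at most $d$ and expansion at least $\mu_*$, operated as in Example 1, has $\Gamma\ge cN^\gamma$.

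*Proof:* Assume that $\Gamma<\infty$, and note that $\Gamma\ge1$. Fix a queue $v$ and let $\varrho=\lfloor\log(N/2)/\log(2d)\rfloor$. At most $N/2$ queues lie within distance $\varrho$ of $v$. So there is a vector $\sigma\perp\mathbf1$, with $\|\sigma\|_\infty=1$, that equals $1$ on all of them. Taking the inverse on $\mathbf1^\perp$, define

$$F(\xi)=1-\xi\,\delta_v^T(\xi I+\mathcal L)^{-1}\sigma.$$

This function is holomorphic for $|\xi|<\mu_*$, and $F(0)=1$. Put $\eta=1/(8\log(2d))$ and $\theta=\min\{1,\eta\mu_*\}$. We bound $F$ on a circle $|\xi|=\rho\le\mu_*/2$, whose radius is chosen in Claim III.

**Claim I:** $|F|\le2N^{\rho/\mu_*}$ on the whole circle.

By (3) and the spectral gap,

$$\|e^{-t\mathcal L}\sigma\|_\infty\le\min\{1,\sqrt Ne^{-\mu_*t}\}\le N^{\rho/\mu_*}e^{-2\rho t}.$$

Insert this bound in $(\xi I+\mathcal L)^{-1}\sigma=\int_0^\infty e^{-\xi t}e^{-t\mathcal L}\sigma\,dt$.

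**Claim II:** $|F|\le8N^{-\eta\rho}$ on the arc $|\arg\xi|\le\pi/3$.

On this arc $|2+\xi|\ge2+\rho/2$. Since $\mathcal L\mathbf1=0$ and $\mathcal L=2(I-W)$,

$$F(\xi)=\xi\sum_{l\ge0}\frac{2^l}{(2+\xi)^{l+1}}\,\delta_v^TW^l(\mathbf1-\sigma).$$

The terms with $l\le\varrho$ vanish, so $|F|\le4(1+\rho/4)^{-\varrho-1}$. Now use $\log(1+\rho/4)\ge\rho/8$.

**Claim III:** For some $\rho$ depending only on $K$, $\theta$ and $\mu_*$, we have $|F|\le C\Gamma$ outside an arc of angle $\theta$.

By exactness, $s/K(s)=\kappa\,w(s)^{k+1}$ for some $k\ge1$ and $\kappa\ne0$, where $w(s)=s+O(s^2)$ is invertible near $0$. Outside an arc of angle $\theta$, each $\xi$ equals $\kappa w^{k+1}$ for some $w$ with $|\arg w|\le\pi/2-\theta/4$. For small $\rho$ it follows that $\xi=s/K(s)$ for some $s$ with $|\arg s|\le\pi/2-\theta/8$. By (5),

$$|F(\xi)|=\Big|1-s\int_0^\infty e^{-st}\delta_v^T\Phi(t)\sigma\,dt\Big|\le1+\frac{\Gamma}{\sin(\theta/8)}.$$

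This proves the claim.

Since $\log|F|$ is subharmonic, its mean over the circle is at least $\log|F(0)|=0$. The bounds in Claims I and III are at least one, so

$$0\le\tfrac13\log(8N^{-\eta\rho})+\frac\theta{2\pi}\log(2N^{\rho/\mu_*})+\log(C\Gamma).$$

As $\theta/(2\pi\mu_*)\le\eta/6$, we conclude that $\Gamma\ge cN^{\eta\rho/6}$. ∎

## VI. Conclusion

Proximal regularization removes the chattering of JSQ/MW, but it also removes the maximum principle. For small bursts around regular equilibria of (2), the worst-case amplification of the longest queue is $\Theta(\sqrt{N/\log N})$. No exact local rule in the sense of Definition 2 has a smaller worst-case order. With saturated clusters, the proximal rule suffers polynomial amplification on every bounded-degree expander.

For bursts of unrestricted size, the worst-case amplification lies between $c\sqrt{N/\log N}$, by Corollary 9, and $\sqrt N$, by [1]. We have not closed this logarithmic gap. We also leave open the sharp upper bound for unequal service rates, and the best exponent on expanders.

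## Appendix: Proof of Lemma 8

Let $2s=\mathrm i\omega/n+h/n^2$, with $\omega\in J$ and $h\ge1$ to be chosen. We write $\mathcal E$ for any scalar, vector or matrix bounded by $Ce^{-h}+C_h/n$ for all $n\ge n_0(h)$. Such bounds are uniform in $\omega$ and $m$, and $C$ does not depend on $h$.

**Claim I:** There is an analytic function $q(s)=2s+q_2(2s)^2+O(s^3)$, with $q_2$ real, such that

$$T^m(1,0)^T=\tfrac12e^{mq}\big[(1,1)^T+\mathcal E\big],\qquad n^2/2\le m\le n^2.\tag{12}$$

By (9) and $\det T=1$, we can write $T=\exp(2s\,\Xi(s))$, where $\Xi$ is analytic and traceless and $\Xi(0)=\Sigma$. Hence $T$ has eigenvalues $e^{\pm q}$, with $q$ of the stated form, and eigenprojections $\frac12(I\pm\Sigma)+O(s)$. For $0\le m\le n^2$,

$$mq=\frac{\mathrm im\omega}n+\frac m{n^2}(h-q_2\omega^2)+O_h(1/n).\tag{13}$$

For $m\ge n^2/2$ this gives $|e^{-2mq}|\le Ce^{-h}$, and (12) follows.

**Claim II:** Define $\Theta(\omega)\in(0,\pi/2)$ by $\cos\Theta=\frac3{2\sqrt2}\cos\omega$. On $J$ we have $\Theta'>1$ and $\Theta''<0$.

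The definition is valid because the right-hand side lies in $(0,3/4]$. Differentiating gives $\Theta'>0$ and

$$(\Theta')^2=\frac{9/8-\cos^2\Theta}{1-\cos^2\Theta}>1,\qquad\Theta''=\big(1-(\Theta')^2\big)\cot\Theta<0.$$

**Claim III:** There are smooth functions $G_1$ and $\Pi$ on $J$, independent of $n$ and $h$, such that

$$M^n=2^{n/2}\exp\big(\mathrm in\Theta+h\Theta'+G_1\big)(\Pi+\mathcal E).\tag{14}$$

Moreover, $\Pi_0:=(0,1)\,\Pi\,(1,1)^T$ has real part greater than $1/2$.

Write $M=\mathcal M(\mathrm i\omega+h/n,\,1/n)$, where

$$\mathcal M(\zeta,\eta)=\exp\big(\zeta\,\Xi(\eta\zeta/2)\big)\,\widetilde T(\eta\zeta/2).$$

This function is analytic near $\mathrm iJ\times\{0\}$ and has determinant $2$. At $\eta=0$,

$$\mathcal M(\mathrm i\omega,0)=\begin{pmatrix}\cos\omega&2\mathrm i\sin\omega\\\mathrm i\sin\omega&2\cos\omega\end{pmatrix},$$

which has the distinct eigenvalues $\sqrt2e^{\pm\mathrm i\Theta}$. They extend analytically as $\sqrt2e^{\pm G(\zeta,\eta)}$, with $G(\mathrm i\omega,0)=\mathrm i\Theta(\omega)$, and the eigenprojections extend analytically as well.

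Since $\partial_\zeta G(\mathrm i\omega,0)=\Theta'(\omega)$, Taylor's formula gives

$$nG=\mathrm in\Theta+h\Theta'+G_1+O_h(1/n),\qquad G_1(\omega)=\partial_\eta G(\mathrm i\omega,0).$$

By Claim II, $|e^{-2nG}|\le Ce^{-h}$. This proves (14), with

$$\Pi=\frac{\mathcal M(\mathrm i\omega,0)-\sqrt2e^{-\mathrm i\Theta}I}{2\sqrt2\,\mathrm i\sin\Theta},\qquad\operatorname{Re}\Pi_0=\frac{\sin\omega+\sqrt2\sin\Theta}{2\sqrt2\sin\Theta}>\frac12.$$

Substituting (12)–(14) into (10), we obtain

$$\psi_{R-2m}=2^{-n/2}e^{-\mathrm i\varphi_m}A_m^{-1}(1+\mathcal E),$$

where

$$\varphi_m=n\Theta+\frac{(n^2-m)\omega}n,\qquad A_m=\Pi_0\exp\Big(h\Theta'+G_1+\Big(1-\frac m{n^2}\Big)(h-q_2\omega^2)\Big).$$

Choose first $h$ and then $n$ large enough that $|\mathcal E|\le1/2$. With $h$ fixed, $A_m$ and $A_m'$ are bounded uniformly in $m$ and $n$. Finally, $|\varphi_m''|=n|\Theta''|\ge cn$ by Claim II. ∎
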